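# On the Sharpness of the Data Processing Inequality for Nonsymmetric Measures of Dependence

Claude

*Autonomous unpublished manuscript*

Li (2015) proved a Data Processing Inequality (DPI) for nonsymmetric dependence measures. For a stationary Markov chain it says that forward and backward dependence are both nonincreasing in the lag. We prove a converse. For every normalized measure that satisfies the DPI and is continuous in Trutschnig's metric, any two strictly decreasing positive sequences starting at 1 are exactly the forward and backward dependence of one chain. Under a mild strictness condition, met by all of Li's distance-like and entropy-like examples, the copula can be taken absolutely continuous if and only if the two sequences have the same limit. For Chatterjee's coefficient we show that a tie in one sequence forces new inequalities between the two directions, and we determine all attainable pairs except for two boundary cases in which both sequences are eventually constant.

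## 1. Introduction

A nonsymmetric measure $\tau$ assigns two numbers to a copula $C$, namely $\tau(C)$ and $\tau(C^T)$, where $C^T(u,v)=C(v,u)$. To the stationary Markov chain generated by $C$ it assigns two sequences,

$$a_n=\tau(C^n),\qquad b_n=\tau((C^T)^n),\qquad n\ge 0, \tag{1}$$

with powers taken in the $*$ product. We call $(a,b)$ the *profile* of $C$. Here $a_0=b_0=1$. The number $a_n$ measures the dependence of $X_0$ on $X_{-n}$, and $b_n$ measures its dependence on $X_n$.

The central result of Li (2015) is the inequality $\tau(A*B)\le\tau(B)$, which makes both sequences nonincreasing. One might expect much more to be true, since a single operator produces both sequences. For Shannon's mutual information more is true: the two sequences coincide, and they are convex in the lag when finite.

We show that for Li's measures every strictly decreasing pair occurs, with exact equality at all lags. Hence no continuous inequality among the terms of a profile goes beyond monotonicity and the bounds 0 and 1. Among strictly decreasing pairs, absolute continuity of the copula adds exactly one restriction, $\lim a_n=\lim b_n$. Ties are different. For Chatterjee's coefficient, a tie $a_N=a_{N+1}$ forces $a_n+b_{N-n}\le 1+a_N$ for $0\le n\le N$.

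Section 2 states the conditions on the measure and reviews earlier work. Section 3 collects the tools. Section 4 contains the constructions and the new inequalities. Section 5 gives examples and Section 6 concludes. The appendix determines the strictly decreasing profiles of Chatterjee's coefficient in continuous time.

## 2. Conditions on the dependence measure

Let $I=[0,1]$, $\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$. The $*$ product of Darsow, Nguyen and Olsen (1992) and the metric of Trutschnig (2011) are

$$(A*B)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\,dt,\qquad D_1(A,B)=\int_0^1\!\!\int_0^1|\partial_1A-\partial_1B|\,du\,dv .$$

For $p\in I$, let $C^{[p]}$ be the copula whose first partial derivative is $\partial_1M(\frac up,v)$ for $u<p$ and $\partial_1C(\frac{u-p}{1-p},v)$ for $u>p$. It describes a predictor that reveals the response with probability $p$ and otherwise behaves as under $C$. We consider four conditions.

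a) $\tau(\Pi)=0$ and $\tau(M)=1$;

b) $\tau(A*B)\le\tau(B)$ for all copulas $A,B$;

c) $\tau$ is continuous with respect to $D_1$;

d) $\tau(C^{[p]})>\tau(C)$ whenever $\tau(C)<1$ and $0<p<1$.

**Conditions a)–c) are assumed throughout.** Condition d) is used only in Proposition 4.5.

Li's distance-like measures are the normalized $L^\alpha$ norms $\tau_\alpha$ of $\partial_1C-v$, $1\le\alpha<\infty$. They include Trutschnig's $\tau_1$ and the square root of

$$\xi(C)=6\int_0^1\!\!\int_0^1(\partial_1C(u,v)-v)^2\,du\,dv, \tag{2}$$

the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). Li's entropy-like measures are built from $\iint(\partial_1C/v)^\alpha$, $0<\alpha<2$, and include the limit

$$R(C)=\int_0^1\!\!\int_0^1\frac{\partial_1C}{v}\log\frac{\partial_1C}{v}\,du\,dv. \tag{3}$$

After normalization all of these satisfy a)–d). Each is a continuous strictly increasing function of an integral $\iint\varphi(\partial_1C,v)$ with $\varphi(\cdot,v)$ convex. Jensen's inequality gives b), and d) holds because the integral for $C^{[p]}$ is affine in $p$. For c), the integrand is uniformly continuous on $v\ge\varepsilon$, and the strip $v<\varepsilon$ contributes uniformly little. Indeed, in the entropy-like cases the integral over $u$ is bounded by $\max(1,v^{1-\alpha})$ or by $\log(1/v)$.

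The DPI has since been proved for wider classes of measures; see Strothmann, Dette and Siburg (2024) and Ansari and Fuchs (2025). Many sharp inequalities between different measures of one copula are also known; see Siburg (2026) and the references there. We know of no earlier converse to the DPI for these measures.

The closest earlier work concerns mixing coefficients and begins with Kesten and O'Brien (1976). The survey of Bradley (2005) records stationary sequences with essentially arbitrary separate rates of $\phi$-mixing and reversed $\phi$-mixing, and sequences with exactly prescribed $\alpha$- and $\rho$-mixing coefficients. Kontorovich (2007) prescribes $\eta$-mixing coefficients, and Bradley (2022) constructs reversible Markov chains with given mixing rates. We borrow from this literature the device of coding many independent processes in one real variable. Mixing coefficients depend only on σ-algebras, so there the choice of coding is immaterial. The measures considered here depend on the order of the response, and controlling the coding is the main task.

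## 3. Basic properties

All σ-algebras are taken modulo null sets, and "uniform" means uniform on $I$. A *generator* of a σ-algebra is a uniform random variable that generates it. Every atomless countably generated σ-algebra has one.

In a stationary Markov chain with uniform marginals and copula $C$, the pair $(X_0,X_n)$ has copula $C^n$ (Darsow, Nguyen and Olsen, 1992). Copulas correspond bijectively to Markov operators on $L^2(I)$ through $T_C1_{[0,v]}=\partial_1C(\cdot,v)$, with $T_{A*B}=T_AT_B$ and $T_{C^T}=T_C^*$ (Olsen, Darsow and Nguyen, 1996). Convergence in $D_1$ is equivalent to strong convergence of the operators (Trutschnig, 2011).

Let $K$ be the set of distribution functions on $I$, which is compact in the $L^1$ norm, and let $\iota(v)=v$. For uniform $U$, the function $\partial_1C(U,\cdot)$ is a random element of $K$ with mean $\iota$. Denote its law by $\mu_C$. The first part of the next proposition is an instance of the equivalence of experiments of Blackwell (1953).

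PROPOSITION 3.1 The value $\tau(C)$ depends only on $\mu_C$. It thus defines a number $\tau[H]$ for every random element $H$ of $K$ with mean $\iota$. For every $\varepsilon>0$ there is $\delta>0$ such that $\mathbb E\|H-H'\|_1\le\delta$ implies $|\tau[H]-\tau[H']|\le\varepsilon$.

PROOF: Every law on $K$ with mean $\iota$ is the law of a Borel map $h:I\to K$. Then $C_h(u,v)=\int_0^uh(s)(v)\,ds$ is a copula, and $\mu_{C_h}$ is the given law.

If $h,h'$ have the same law, there are uniform variables $U,U'$ with $h(U)=h'(U')$. Their copula $A$ satisfies

$$(A*C_{h'})(u,v)=\mathbb E\big[1_{\{U\le u\}}h'(U')(v)\big]=C_h(u,v).$$

By b) and symmetry, $\tau(C_h)=\tau(C_{h'})$.

Weakly convergent laws can be represented by almost everywhere convergent maps on $I$, by Skorokhod's theorem. So c) makes $\tau$ continuous on the compact set of laws with mean $\iota$. It is therefore uniformly continuous in the Kantorovich distance. □

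DEFINITION 3.2 For a uniform variable $V$ and a σ-algebra $\mathcal F$, let $H_{V|\mathcal F}$ be the conditional distribution function of $V$, and put $\tau(V|\mathcal F)=\tau[H_{V|\mathcal F}]$.

If $\mathcal F$ is generated by a uniform variable $U$, this is $\tau$ of the copula of $(U,V)$. Since $\int_0^1|1_{\{V\le v\}}-1_{\{V'\le v\}}|\,dv=|V-V'|$, we have

$$\mathbb E\|H_{V|\mathcal F}-H_{V'|\mathcal F}\|_1\le\mathbb E|V-V'|. \tag{4}$$

If an event $E$ has probability $p$ and $V$ is uniform given $E$, then

$$\tau\big[1_E1_{[V,1]}+1_{E^c}\,\iota\big]=\tau(\Pi^{[p]})=:e(p). \tag{5}$$

The function $e$ is continuous, with $e(0)=0$ and $e(1)=1$. For $\xi$ we have $e(p)=p$.

The next device stores information in the fine digits of a variable, in the spirit of Kimeldorf and Sampson (1978). Let $V$ be uniform, let $Y\in[0,1)$ have a continuous distribution, and let $k$ be a positive integer. With $\Phi$ the distribution function of $\lfloor kV\rfloor+Y$, put

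$$\mathrm{rk}_k(V,Y)=\Phi(\lfloor kV\rfloor+Y). \tag{6}$$

This is a generator of $\sigma(\lfloor kV\rfloor,Y)$. It lies within $1/k$ of $V$, because $\Phi(d)=d/k$ for $d=0,\dots,k$.

We also need the Poincaré–Miranda theorem in countably many variables.

PROPOSITION 3.3 Let $\Theta$ be a finite or countable product of intervals $[\theta_l^-,\theta_l^+]$. Let $f_l:\Theta\to\mathbb R$ be continuous, with $f_l\le0$ where $\theta_l=\theta_l^-$ and $f_l\ge0$ where $\theta_l=\theta_l^+$. Then the $f_l$ have a common zero.

PROOF: Send each $\theta_l$ to the point of its interval nearest to $\theta_l-f_l(\theta)$. This map has a fixed point by the Schauder–Tychonoff theorem. At that point, $f_l>0$ would force $\theta_l=\theta_l^-$, and $f_l<0$ would force $\theta_l=\theta_l^+$. Both contradict the hypothesis. □

Finally, $\xi$ has an operator form. Let $L_0^2$ be the space of functions of mean zero, let $f_v=1_{[0,v]}-v$, and put $\omega(A)=6\int_0^1\langle Af_v,f_v\rangle\,dv$ for operators $A$ on $L^2_0$. Then

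$$\xi(C)=\omega(T_C^*T_C),\qquad \omega(\mathrm{Id})=1. \tag{7}$$

The $f_v$ depend continuously on $v$ and span a dense subspace. Hence $\omega$ is *faithful*: if $A\ge0$ and $\omega(A)=0$, then $A=0$.

## 4. Dependence profiles of Markov chains

We first build chains from independent variables, each of which stays in the state for an interval of time. A variable will be indexed by its age $i$ and its remaining life $j$, both in $\{0,1,\dots,\infty\}$. The *diagonals* of this index set are the sets $\{i+j=d\}$ for finite $d$, together with $\{i<\infty=j\}$, $\{j<\infty=i\}$ and $\{(\infty,\infty)\}$.

PROPOSITION 4.1 Let $\Gamma$ be a union of diagonals, let $Z=(Z_{ij})_{(i,j)\in\Gamma}$ be independent uniform variables, and let $X$ be a generator of $\sigma(Z)$. Then some copula has the profile

$$a_n=\tau(X\,|\,Z_{ij}:i\ge n),\qquad b_n=\tau(X\,|\,Z_{ij}:j\ge n).$$

PROOF: Take independent uniform variables $W_s^\Delta$ for $s\in\mathbb Z$ and diagonals $\Delta\subset\Gamma$. For $(i,j)\in\Delta$ put

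$$Z_{ij}(t)=\begin{cases}W^\Delta_{t-i}&i<\infty,\\ W^\Delta_{t+j}&j<\infty=i,\\ W^\Delta_0&i=j=\infty.\end{cases}$$

The process $Z(t)$ is stationary, and $Z(0)$ has the law of $Z$. The variable $Z_{ij}(t)$ belongs to the state exactly during the interval $[t-i,t+j]$. So past and future share only variables of the present state, and the process is Markov.

Write $X=f(Z)$ and put $X_t=f(Z(t))$. As $X_t$ generates $\sigma(Z(t))$, this is a stationary Markov chain with uniform marginals. The state $Z(-n)$ consists of the $Z_{ij}(0)$ with $i\ge n$ and of variables independent of $Z(0)$. The same holds for $Z(n)$ with $j\ge n$. □

The problem is now to find $X$. We reverse the order of choices: we fix $X$ first and choose the variables $Z_{ij}$ afterwards.

PROPOSITION 4.2 Any two strictly decreasing positive sequences with $a_0=b_0=1$ form the profile of a copula. The same holds if $a$ is replaced by the constant sequence 1.

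PROOF: Let $W$ be Gaussian white noise on $I^2$, and let $\mathcal W(A)$ be the σ-algebra of its restriction to $A$. Disjoint sets give independent σ-algebras, and $\mathcal W(A)$ has a generator whenever $A$ has positive area. Fix any generator $X$ of $\mathcal W(I^2)$ and put

$$g(s)=\tau\big(X\,|\,\mathcal W([0,s]\times I)\big),\qquad h(t)=\tau\big(X\,|\,\mathcal W(I\times[0,t])\big). \tag{8}$$

The variables $\mathcal E(f)=\exp(W(f)-\|f\|^2/2)$ span a dense subspace of $L^2$, and $\mathbb E[\mathcal E(f)|\mathcal W(A)]=\mathcal E(f1_A)$. So the conditional expectations in (8) are strongly continuous in $s$ and $t$. By Proposition 3.1, $g$ and $h$ are continuous. Both vanish at 0 and equal 1 at 1.

Put $s_0=t_0=1$. For $n\ge1$ let $s_n$ and $t_n$ be the least solutions of $g(s)=a_n$ and $h(t)=b_n$. These sequences decrease strictly. Cut the square into the columns $(s_{i+1},s_i]$ and the rows $(t_{j+1},t_j]$, giving the index $\infty$ to the column $[0,\lim s_n]$ and to the row $[0,\lim t_n]$.

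The indices of the cells of positive area form a union of diagonals. Let $Z_{ij}$ be a generator for the noise in cell $(i,j)$. The cells with $i\ge n$ fill $[0,s_n]\times I$, and those with $j\ge n$ fill $I\times[0,t_n]$. Proposition 4.1 gives the result.

For $a\equiv1$, take $s_n=1$ for all $n$. Only the column of index $\infty$ remains, and the argument is unchanged. □

A nonincreasing sequence in $I$ is the uniform limit of the strictly decreasing sequences $(1-\varepsilon)a_n+\varepsilon2^{-n}$. So the closure of the set of profiles is exactly the set allowed by the DPI. The same method applies without stationarity.

PROPOSITION 4.3 Let numbers $r_{lk}\in(0,1)$ be given for distinct $l,k\in\{1,\dots,N\}$. Suppose that $r_{lk}$ decreases strictly as $l$ moves away from $k$ on either side. Then there is a Markov chain $X_1,\dots,X_N$ with uniform marginals such that $\tau(X_k|X_l)=r_{lk}$ for all $l\ne k$.

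PROOF: Take independent uniform variables $W_{pq}$, $1\le p\le q\le N$. For each $k$, cut the square as above, using the values $r_{k-n,k}$ for the columns and $r_{k+n,k}$ for the rows. This gives cells $(i,j)$ with $0\le i<k$ and $0\le j\le N-k$. Write $X$ as a function of generators of these cells, and substitute $W_{k-i,k+j}$ for the generator of cell $(i,j)$. The result is a generator $X_k$ of $\sigma(W_{pq}:p\le k\le q)$. The Markov property and the values of $\tau$ follow as in Proposition 4.1. □

The chains above copy continuous variables from one state to the next, so their copulas are singular. We now ask what a density changes.

PROPOSITION 4.4 The profile of an absolutely continuous copula satisfies $\lim a_n=\lim b_n$.

PROOF: We use the compact semigroup argument of de Leeuw and Glicksberg (1961). Let $T=T_C$. Approximating the density in $L^1(I^2)$ by step functions shows that $\{Tf:|f|\le1\}$ is precompact in $L^1$. Being uniformly bounded, it is precompact in $L^2$. Hence all orbits of $T$ in $L^2$ are precompact, and likewise those of $T^*$.

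The strong limit points of $(T^n)$ therefore form a nonempty compact semigroup, which contains an idempotent $Q=\lim T^{n_k}$. An idempotent contraction is self-adjoint. So $T^{*n_k}\to Q$ weakly, and by precompactness strongly. Thus $C^{n_k}$ and $(C^T)^{n_k}$ converge in $D_1$ to the same copula. Condition c) and monotonicity finish the proof. □

PROPOSITION 4.5 Suppose that $\tau$ also satisfies d). Two strictly decreasing positive sequences with $a_0=b_0=1$ form the profile of an absolutely continuous copula if and only if they have the same limit.

PROOF: Necessity is Proposition 4.4. In Steps 1–5 we assume that both limits are 0. The state will consist of fresh noise and countably many finite registers, of which only finitely many are in use at any time.

*Step 1: parameters.* Choose $\gamma_n>0$, $n\ge1$, so that the intervals $[a_n-\gamma_n,a_n+\gamma_n]$ are disjoint subsets of $(0,1)$, and likewise for $b$. Let $\alpha_n^\pm$ and $\beta_n^\pm$ be the least solutions of $e(p)=a_n\pm\gamma_n$ and $e(p)=b_n\pm\gamma_n$. Then

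$$1>\alpha_1^+>\alpha_1^->\alpha_2^+>\cdots,$$

and these numbers tend to 0 because d) gives $e(p)>0$ for $p>0$. The same holds for $\beta$. Let $\theta=(\alpha,\beta)$ range over

$$\Theta=\prod_{n\ge1}[\alpha_n^-,\alpha_n^+]\times[\beta_n^-,\beta_n^+],$$

and put $\alpha_0=\beta_0=1$.

Enumerate the pairs of nonnegative integers other than $(0,0)$ as $(F_j,B_j)$, $j\ge1$, so that $L_j=F_j+B_j$ is nondecreasing. Let $w_j$ be the length of

$$(\alpha_{F_j+1},\alpha_{F_j}]\cap(\beta_{B_j+1},\beta_{B_j}].$$

Then $\sum_{F_j\ge n}w_j=\alpha_n$ and $\sum_{B_j\ge n}w_j=\beta_n$ for $n\ge1$. The pairs with $w_j>0$ are totally ordered coordinatewise, since both indices grow as a point of $(0,1]$ moves towards 0. Hence

$$F_j\text{ and }B_j\text{ are nondecreasing along the indices }j\text{ with }w_j>0. \tag{9}$$

Put $\rho_j=\sum_{i>j}w_i$. We have $\rho_0=\max(\alpha_1,\beta_1)<1$, each $\rho_j$ is continuous in $\theta$, and $\rho_j\downarrow0$ uniformly on $\Theta$ by Dini's theorem. Define $q_j\in[0,1)$ by $1-q_j=(1-\rho_{j-1})/(1-\rho_j)$, so that $\prod_{i>j}(1-q_i)=1-\rho_j$.

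Choose a nonincreasing sequence $\delta_n\in(0,1]$ such that $2\delta_n$ serves as $\delta$ for $\varepsilon=\gamma_n$ in Proposition 3.1. Fix integers $k_j\ge2^j/\delta_{2L_j}$. They do not depend on $\theta$.

*Step 2: the state.* Take independent variables $U_s$, $W_s^j$, $\eta_s^j$ for $s\in\mathbb Z$ and $j\ge1$. The first two kinds are uniform. The third takes values in $\{0,1\}$, with $P(\eta^j_s=0)=(1-q_j)^{1/L_j}$. Call time $s$ *$j$-active* if one of $\eta_s^j,\dots,\eta^j_{s+L_j-1}$ equals 1. This has probability $q_j$.

The register $\sigma_t^j$ consists of

- the $2L_j$ bits $\eta_s^j$ with $t-B_j\le s<t+F_j+L_j$;
- the symbols $\lfloor k_jW_s^j\rfloor$ for the $j$-active times $s\in[t-B_j,t+F_j]$.

The bits determine which times in $[t-B_j,t+F_j]$ are $j$-active. Number the possible contents of the register $0,\dots,m_j-1$. Call it *empty* if all its bits vanish, which has probability $(1-q_j)^2$. The event $G_j$ that all registers beyond $j$ are empty at time 0 has probability $(1-\rho_j)^2\to1$. So $\sigma_t=(\sigma_t^j)_j$ takes its values in a countable set.

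Put $S_t=(\sigma_t,U_t)$. Then $S_{t+1}$ is a function of $S_t$ and of variables independent of $(S_r)_{r\le t}$, so $(S_t)$ is a stationary Markov chain. Since $\sigma_t$ is discrete and $U_0,U_1$ are independent noise, the law of $(S_0,S_1)$ is absolutely continuous with respect to the product of its marginals.

*Step 3: the coding.* Put $X^{(0)}=U_0$. For $j\ge1$, let $V^{(j)}=W_0^j$ if time 0 is $j$-active and $V^{(j)}=X^{(j-1)}$ otherwise. Put

$$X^{(j)}=\mathrm{rk}_{k_j}\Big(V^{(j)},\ \frac{\sigma_0^j+X^{(j-1)}}{m_j}\Big).$$

By induction, $V^{(j)}$ is uniform, $\lfloor k_jV^{(j)}\rfloor$ is a function of $(\sigma^j_0,X^{(j-1)})$, and $X^{(j)}$ is a generator of $\sigma(U_0,\sigma_0^1,\dots,\sigma_0^j)$. Also $|X^{(j)}-V^{(j)}|\le1/k_j$.

Let $J$ be the largest $j$ for which time 0 is $j$-active, with $J=0$ if there is none. Then $P(J>j)=\rho_j$. For $j>J$ we have $|X^{(j)}-X^{(j-1)}|\le1/k_j$. So $X^{(j)}$ converges almost surely to a uniform variable $X$, and the convergence in probability is uniform in $\theta$.

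We claim that $X$ generates $\sigma(S_0)$. When register $i$ is empty, $X^{(i)}=\psi_i(X^{(i-1)})$ for a fixed map $\psi_i$ of $[0,1)$. Since $\sigma_0^i$ is independent of $X^{(i-1)}$, definition (6) gives

$$|\psi_i(x)-x|\le1/k_i,\qquad \psi_i(y)-\psi_i(x)\ge(1-q_i)^2(y-x)\quad\text{for }x<y.$$

So on $G_j$ we have $X=\Psi_j(X^{(j)})$, where $\Psi_j(y)-\Psi_j(x)\ge(1-\rho_j)^2(y-x)>0$ for $x<y$. Outside a null set, any two states lie in a common $G_j$, where they are separated by $X^{(j)}$ and hence by $X$. Thus $X$ is almost surely an injective Borel function of $S_0$, which proves the claim.

Applying this function to every $S_t$ gives a stationary Markov chain with an absolutely continuous copula $C_\theta$.

*Step 4: the profile is nearly right.* Fix $n\ge1$. Let $j_0$ be the largest $j$ with $2L_j\le n$, or 0 if there is none. Put $V=W_0^J$ if $J>j_0$ and $V=X^{(j_0)}$ otherwise. For $j>j_0$ we have $1/k_j\le2^{-j}\delta_n$, so

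$$|X-V|\le\sum_{j>j_0}1/k_j\le\delta_n. \tag{10}$$

Let $E$ be the event that time 0 is $j$-active for some $j$ with $F_j\ge n$. It is determined by $S_{-n}$. By (9), $E=\{J\ge1,\ F_J\ge n\}$, so $P(E)=\alpha_n$.

On $E$ we have $J>j_0$. The state $S_{-n}$ then determines $J$ and $\lfloor k_JV\rfloor$, and so confines $V$ to an interval of length at most $\delta_n$. Also $V$ is uniform given $E$.

On $E^c$, the variable $V$ is either $X^{(j_0)}$ or some $W_0^j$ with $j>j_0$ and $F_j<n$. The bits $(\eta^j)_{j>j_0}$ decide which, and they also determine $E$. Each candidate is uniform and independent of the pair formed by these bits and $S_{-n}$. For $X^{(j_0)}$ this holds because, for $j\le j_0$, the registers $\sigma_0^j$ and $\sigma_{-n}^j$ involve disjoint time windows. Hence $H_{V|S_{-n}}=\iota$ on $E^c$.

Combining these facts with (4) and (10) gives

$$\mathbb E\big\|H_{X|S_{-n}}-\big(1_E1_{[V,1]}+1_{E^c}\,\iota\big)\big\|_1\le2\delta_n.$$

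The same argument applies to $S_n$, with $B_j$ in place of $F_j$. By (5),

$$|\tau(C_\theta^n)-e(\alpha_n)|\le\gamma_n,\qquad|\tau((C_\theta^T)^n)-e(\beta_n)|\le\gamma_n. \tag{11}$$

*Step 5: exact equality.* We check that the profile of $C_\theta$ is termwise continuous in $\theta$. Realize all bits by thresholding fixed uniform variables, and let $\theta'\to\theta$. As $\rho_j\to0$ uniformly, the probability that $\sigma_t$ changes tends to 0.

Next, $X^{(j)}$ is a function of $(\theta,\sigma_0^j,X^{(j-1)})$ that is jointly continuous in $\theta$ and the last argument, away from multiples of $1/k_j$. By induction each $X^{(j)}$ is continuous in probability as a function of $\theta$. By uniform convergence, so is $X$.

Now $H_{X|S_{\pm n}}=H_{X|\sigma_{\pm n}}$, and $\sigma_{\pm n}$ is discrete. Its law converges in total variation, and the conditional law of $X$ converges on each atom that has positive probability under $\theta$. So the law of $H_{X|S_{\pm n}}$ converges weakly, and Proposition 3.1 gives the continuity.

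By (11) and the choice of $\alpha_n^\pm,\beta_n^\pm$, the functions $\tau(C_\theta^n)-a_n$ and $\tau((C_\theta^T)^n)-b_n$ satisfy the sign conditions of Proposition 3.3. A common zero gives the required copula.

*Step 6: a common limit $c\in(0,1)$.* For a finite partition of $I$ into intervals, let $\Sigma C$ be the ordinal sum with a rescaled copy of $C$ on each diagonal square. The copula $\Sigma\Pi$ is $D_1$-continuous in the division points, which may coincide. It equals $\Pi$ for the trivial partition and tends to $M$ as the mesh tends to 0. So we can fix a partition with $\tau(\Sigma\Pi)=c$.

The map $\Sigma$ preserves $*$ products, transposes and absolute continuity. It fixes $M$ and does not increase $D_1$. Moreover, $\Sigma(C^{[p]})$ and $(\Sigma C)^{[p]}$ both have the law $p\mu_M+(1-p)\mu_{\Sigma C}$. Hence $\tau'(C)=(\tau(\Sigma C)-c)/(1-c)$ satisfies a)–d). Apply Steps 1–5 to $\tau'$ and the sequences $(a_n-c)/(1-c)$ and $(b_n-c)/(1-c)$. Then apply $\Sigma$ to the resulting copula. □

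So far strict decrease has left the two directions unrelated at every finite lag. For $\xi$, a single tie links them. The roles of $a$ and $b$ can be exchanged in the next two propositions.

PROPOSITION 4.6 Let $(a,b)$ be the $\xi$-profile of a copula, and suppose that $N$ is the least index with $a_N=a_{N+1}$. Then $a_n=a_N$ for all $n\ge N$, and

$$a_n+b_{N-n}\le1+a_N,\qquad0\le n\le N. \tag{12}$$

Moreover, one of the following holds:

(A) $b$ is strictly decreasing, and (12) is strict for $0\le n<N$;

(B) $b_0>\dots>b_N$, and $b_n=a_N$ for all $n\ge N$.

PROOF: Let $T=T_C$ act on $L_0^2$, and put $P_n=T^{*n}T^n$ and $Q_n=T^nT^{*n}$. These are nonincreasing sequences of positive contractions, with $a_n=\omega(P_n)$ and $b_n=\omega(Q_n)$. Faithfulness gives $P_N=P_{N+1}$. Since $P_{n+1}=T^*P_nT$, it follows that $P_n=P_N$ for all $n\ge N$.

Let $m=N-n$ and $D=P_n-P_N$, and let $O$ be the orthogonal projection onto the closed range of $T^m$. We have $0\le D\le\mathrm{Id}$ and $T^{*m}DT^m=P_N-P_{N+m}=0$. So $D$ vanishes on the range of $O$, and

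$$D\le\mathrm{Id}-O,\qquad Q_m\le O.$$

Adding these inequalities and applying $\omega$ gives (12).

Suppose equality holds for some $m\ge1$. By faithfulness, $D=\mathrm{Id}-O$ and $Q_m=O$. Then $P_N\le\mathrm{Id}-D=O$, so the range of $T^{*N}$ lies in the range of $O$. There $T^{*m}$ is isometric, because $Q_m=O$. Hence $b_{N+m}=b_N$. This proves (A) when $b$ is strictly decreasing.

Otherwise let $N'$ be the first tie of $b$. By symmetry $b$ is constant from $N'$ on. The case $n=0$ of (12), applied to $C$ and to $C^T$, gives $b_N\le a_N$ and $a_{N'}\le b_{N'}$. As $a_N=\min a$ and $b_{N'}=\min b$,

$$a_N\le a_{N'}\le b_{N'}\le b_N\le a_N.$$

All these terms are equal. So $N'=N$, and (B) holds. □

PROPOSITION 4.7 Let $a,b$ be positive sequences with $a_0=b_0=1$ and $a_0>\dots>a_N=a_{N+1}=\cdots$. Suppose that (A) holds, or that (B) holds and (12) is strict for $0<n<N$. Then $(a,b)$ is the $\xi$-profile of a copula.

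PROOF: For $N=0$, use Proposition 4.2 in case (A) and the copula $M$ in case (B). Let $N\ge1$.

Let $\theta=(\alpha_n,\beta_n)_{1\le n\le N}$ range over a closed cube of half side $\gamma$ centered at $(a_n,b_n)_{1\le n\le N}$, and put $\alpha_0=\beta_0=1$. In case (B), omit the coordinate $\beta_N$ and set $\beta_N=\alpha_N$. For small $\gamma$, all these vectors are positive, strictly decreasing, and satisfy (12). For $z\in(0,1)$ define

$$j(z)=\max\{m\le N:z>1-\beta_m\},\qquad i(z)=\begin{cases}N&z>1-\alpha_N,\\ \max\{n:z\le\alpha_n-\alpha_N\}&\text{otherwise.}\end{cases}$$

The sets $\{i\ge n\}$ and $\{j\ge n\}$ have lengths $\alpha_n$ and $\beta_n$. If $i(z)<N$, then $1-\beta_j<z\le\alpha_i-\alpha_N$, so (12) gives $i+j<N$. In case (B), $i(z)=N$ implies $j(z)=N$. Hence $(i(z),j(z))$ lies in the set $\Gamma_0$ consisting of the pairs with $i+j<N$, the pair $(N,N)$, and, in case (A) only, the pairs $(N,j)$ with $j<N$.

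Take independent uniform variables $Z^\circ$ and $Z_{ij}$, $(i,j)\in\Gamma_0$. Put

$$V_\theta=Z_{i(Z^\circ),\,j(Z^\circ)},\qquad\mathcal F_n=\sigma(Z^\circ,Z_{ij}:i\ge n),\qquad\mathcal G_n=\sigma(Z^\circ,Z_{ij}:j\ge n).$$

By (5), $\xi(V_\theta|\mathcal F_n)=\alpha_n$ and $\xi(V_\theta|\mathcal G_n)=\beta_n$.

Let $Y$ be a generator of $\mathcal F_0$, and put $X_\theta=\mathrm{rk}_k(V_\theta,Y)$. This is again a generator of $\mathcal F_0$. It is continuous in probability in $\theta$, because $P(V_{\theta'}\ne V_\theta)\to0$ as $\theta'\to\theta$. For large $k$, replacing $V_\theta$ by $X_\theta$ changes each of the values above by at most $\gamma$, by (4) and Proposition 3.1. Proposition 3.3 yields a generator $X$ with

$$\xi(X|\mathcal F_n)=a_n,\qquad\xi(X|\mathcal G_n)=b_n,\qquad n\le N.$$

In case (B) the omitted equation holds because $\mathcal F_N=\mathcal G_N$.

It remains to assign ages and remaining lives. In case (B), let $Z_{\infty\infty}$ be a generator of $\mathcal G_N=\sigma(Z^\circ,Z_{NN})$.

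In case (A), rename $Z_{Nj}$ as $Z_{\infty j}$ for $j<N$. The atomless σ-algebra $\mathcal G_N$ is generated by a white noise on $I$, and $t\mapsto\xi(X|\mathcal W([0,t]))$ runs continuously from 0 to $b_N$. Cut $I$ at the values $b_n$, $n>N$, as in Proposition 4.2. This splits $\mathcal G_N$ into independent generators $Z_{\infty j}$, $N\le j<\infty$, and possibly $Z_{\infty\infty}$.

In both cases the indices now form a union of diagonals, and Proposition 4.1 applies. □

## 5. Examples

*Different rates in the two directions.* Let $a_n=2^{-n}$ and $b_n=1/(n+1)$. By Proposition 4.5 this is the $\xi$-profile of a copula with a density. The density cannot be square integrable. If it were, $T=T_C$ would be compact on $L_0^2$, with some spectral radius $r$. We have $a_n\le\|T^n\|^2$. If $r>0$, a complex unit eigenvector $y$ of $T^*$ with eigenvalue of modulus $r$ gives

$$a_n\ge6r^{2n}\int_0^1|\langle f_v,y\rangle|^2\,dv,$$

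and the integral is positive. So $a_n^{1/n}\to r^2$, and in the same way $b_n^{1/n}\to r^2$. This is false for our sequences. Thus Proposition 4.5 does not extend to square integrable densities.

*The entropy-like measure.* For a Markov chain, Shannon's mutual information satisfies

$$MI(X_1,X_4)+MI(X_2,X_3)\ge MI(X_1,X_3)+MI(X_2,X_4);$$

see Capela, Céleri, Modi and Chaves (2020). Li's nonsymmetric extension (3) does not inherit this inequality. Some absolutely continuous copula has $R$-profile $a=b=(1,0.9,0.8,0.1,\dots)$, and $0.1+0.9<0.8+0.8$.

*One product.* By Proposition 4.3, the six values of $\tau$ at $A$, $B$, $A*B$ and their transposes can be any numbers in $(0,1)$ with $\tau(A*B)<\tau(B)$ and $\tau((A*B)^T)<\tau(A^T)$. For the Sobolev measure $\tau_{Sob}^2(C)=\frac12(\xi(C)+\xi(C^T))$, Li derived the bound $\tau_{Sob}^2(A*B)\le\frac12(\xi(B)+\xi(A^T))$. This bound is therefore the exact supremum for any prescribed values of $\xi(A),\xi(A^T),\xi(B),\xi(B^T)$ in $(0,1)$.

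*A tie.* Let $a=(1,0.9,0.5,0.5,\dots)$ and $b=(1,x,0.5,0.5,\dots)$. This pair is a $\xi$-profile for $0.5<x<0.6$, and it is not one for $x>0.6$. Yet for $x=0.9$, adding $\varepsilon2^{-n}$ to the terms with $n\ge1$ gives the profile of an absolutely continuous copula, for every small $\varepsilon>0$. So the set of profiles is not closed.

## 6. Conclusion

For every measure satisfying a)–c), the DPI cannot be improved on strictly decreasing profiles, since all of them occur. Under d), requiring a density excludes exactly those with different limits. For $\xi$, the DPI can be improved at a tie, by the inequalities (12).

Propositions 4.2, 4.6 and 4.7 decide whether any given pair of sequences is a $\xi$-profile, except in two boundary situations within case (B). One is the final value 0, which means $C^N=\Pi$. The other is equality in (12) for some $0<n<N$. We do not determine the range in these two situations.

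## Appendix: Continuous time

A *continuous semigroup of copulas* is a family $(C_t)_{t\ge0}$ with $C_0=M$, $C_s*C_t=C_{s+t}$, and $D_1(C_t,M)\to0$ as $t\to0$. Here strict monotonicity is no longer sufficient, even for continuous functions.

PROPOSITION A.1 Let $a,b:[0,\infty)\to(0,1]$ be strictly decreasing, with $a(0)=b(0)=1$. There is a continuous semigroup of copulas with $\xi(C_t)=a(t)$ and $\xi(C_t^T)=b(t)$ for all $t$ if and only if $a$ and $b$ are absolutely continuous with almost everywhere negative derivatives.

PROOF: *Necessity.* The operators $T_t=T_{C_t}$ form a strongly continuous contraction semigroup on $L_0^2$. Let $\nu_f$ be the Stieltjes measure of $-\|T_tf\|^2$. By polarization, for each Borel set $E\subset[0,\infty)$ there is a positive contraction $A_E$ with $\nu_f(E)=\langle A_Ef,f\rangle$. We have $A_{E+s}=T_s^*A_ET_s$ for $s\ge0$, and the measure $\nu=-da$ satisfies $\nu(E)=\omega(A_E)$.

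Let $\lambda$ be Lebesgue measure. For $f$ in the dense domain of the infinitesimal generator, $\|T_tf\|^2$ is continuously differentiable. So $\lambda(E)=0$ implies $A_E=0$, and hence $\nu(E)=0$.

Conversely, let $\nu(E)=0$. Faithfulness gives $A_E=0$, so $\nu(E+s)=0$ for all $s\ge0$. By Fubini's theorem,

$$0=\int_0^\infty\nu(E+s)\,ds=\int\lambda(E\cap[0,t])\,\nu(dt).$$

Since $\nu$ charges every half-line, $\lambda(E)=0$. Thus $\nu$ is equivalent to $\lambda$, which is the stated condition on $a$. The adjoint semigroup gives the condition on $b$.

*Sufficiency.* Take $X,g,h$ as in (8) with $\tau=\xi$, and use $X$ to identify $L^2(\mathcal W(I^2))$ with $L^2(I)$. On the $k$-th Wiener chaos, conditioning on $\mathcal W([0,s]\times I)$ multiplies kernels by the indicator of $\max(s_1,\dots,s_k)\le s$, where the $s_l$ are the first coordinates of the arguments. So the Stieltjes measure of $g$ gives $E$ the mass $\omega(O_E)$, where the projection $O_E$ multiplies kernels by the indicator of $\max(s_1,\dots,s_k)\in E$. This projection vanishes exactly when $\lambda(E)=0$. Hence $dg$ is equivalent to $\lambda$, and so is $dh$.

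It follows that $s(x)=g^{-1}(a(x))$ is a decreasing bijection of $[0,\infty)$ onto an interval $(s_\infty,1]$, and that it preserves null sets in both directions. It induces a unitary identification

$$L^2(I)\cong L^2(0,\infty)\oplus L^2(0,s_\infty).$$

Let $K_t'$ act as $f\mapsto f(\cdot+t)$ on the first summand and as the identity on the second. Then $K'_t(K'_t)^*=\mathrm{Id}$, while $(K_t')^*K_t'$ is multiplication by $1_{[0,g^{-1}(a(t))]}$. Define $K_t''$ in the same way from $h$ and $b$.

The operators $K_t=K_t'\otimes(K_t'')^*$ form a strongly continuous contraction semigroup on $L^2(I^2)$. The products $K_t^*K_t$ and $K_tK_t^*$ are multiplication by the indicators of $[0,g^{-1}(a(t))]\times I$ and $I\times[0,h^{-1}(b(t))]$, respectively.

For a real contraction $K$, the rule $\mathcal E(f)\mapsto\mathcal E(Kf)$ extends to a Markov operator $\widehat K$, its second quantization. The map $K\mapsto\widehat K$ preserves products, adjoints and strong convergence, and it sends multiplication by $1_A$ to conditional expectation given $\mathcal W(A)$ (Janson, 1997, Chapter 4). So the $\widehat K_t$ are the operators of a continuous semigroup of copulas $C_t$. By (7) and (8),

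$$\xi(C_t)=\omega\big(\widehat{K_t^*K_t}\big)=g\big(g^{-1}(a(t))\big)=a(t),$$

and likewise $\xi(C_t^T)=b(t)$. □
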